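# Matching $k$-WL Inside the Weisfeiler–Leman Hierarchy Takes Time $n^{k/2-O(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgraph-enhanced and data-driven graph neural networks (GNNs) aim at the expressive power of the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) without its $n^{\Theta(k)}$ cost. Such architectures rarely coincide with a level of the WL hierarchy; they are only bounded by one. Lower bounds for computing $k$-WL exactly therefore leave open whether a *more* expressive architecture can be much cheaper. We show that the exponent can drop by at most a factor of about two. For every $\varepsilon>0$ there is a $\delta>0$ such that any deterministic algorithm that distinguishes all pairs distinguished by $k$-WL, and only pairs distinguished by $n^{\delta}$-WL, needs time $n^{(1-\varepsilon)(k-3)/2}$. The bound needs no complexity assumption and no assumption on how the algorithm works. It implies that the dimension needed to distinguish two graphs cannot be approximated within a polynomial factor in polynomial time. Our hard graphs have bounded label classes, and on all such graphs we attain the exponent $k/2+O(1)$. Finally, under the Strong Exponential Time Hypothesis, the ordered subgraph hierarchy allows no saving in the exponent at all.

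## 1 Introduction

Message-passing GNNs are a standard tool for learning on molecules, networks, and other graph-structured data. Their expressive power is limited by $1$-WL (Morris et al., 2019; Xu et al., 2019). Higher-order GNNs reach $k$-WL (Maron et al., 2019), but they process all $n^k$ vertex tuples.

Many architectures try to avoid this cost. Qian et al. (2022) unified subgraph-enhanced GNNs through the *$k$-ordered subgraph WL* ($k$-OSWL), which runs $1$-WL once for each marked $k$-tuple. They bounded it by $(k+1)$-WL and proposed learning which few tuples to process. Others restrict the neighborhoods of tuples (Morris et al., 2020), combine marks with higher-order layers (Zhou et al., 2023), or select marks adaptively (Kong et al., 2023; Bevilacqua et al., 2024).

This suggests a way around the hierarchy's cost: use tuples much longer than $k$, but select so few that the result is both stronger and faster than $k$-WL. Distinguishing too many graphs is no defect in a GNN, so hardness results for $k$-WL itself do not exclude this.

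**Present work.** First, we study all algorithms whose power lies between $k$-WL and a much higher level of the hierarchy. Concretely,

- we prove unconditionally that they need time $n^{k/2-O(1)}$, even if the higher level is $n^{\delta}$ and they use $n^\delta$ bits of arbitrary learned parameters (Theorem 1).
- We deduce that the dimension needed to distinguish two graphs has no polynomial-time $n^{\delta}$-approximation (Corollary 2).
- We give such an algorithm with running time $n^{k/2+O(1)}$ on graphs with bounded label classes, which include our hard instances (Theorem 7).

Second, we ask the same question for ordered subgraphs. Concretely,

- we show that, under the Strong Exponential Time Hypothesis (SETH), every algorithm between $k$-OSWL and $K$-OSWL needs time $n^{k+1-o(1)}$ on sparse graphs, for every constant $K$. Enumerating all subgraphs is thus essentially optimal (Theorem 8).

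### 1.1 Related work

**Complexity of WL.** The $k$-WL runs in time $O(n^{k+1}\log n)$ (Immerman and Lander, 1990). Deciding equivalence is P-complete for fixed $k$ (Grohe, 1999), and coNP-hard if $k$ is part of the input (Seppelt, 2024; Lichter et al., 2025). OpenAI (2026a,b) recently proved an unconditional $n^{\Omega(k)}$ lower bound and EXPTIME-completeness. The preprint arXiv:2612.37711 also proves an unconditional bound, by simulating Turing machines inside WL. Berkholz (2013) had obtained such a bound for $k$-consistency. These are the results closest to Theorem 1. To our knowledge, they all concern deciding one given level exactly.

**Bounds that survive higher dimensions.** Such bounds are known for the *number of rounds*. Berkholz and Nordström (2016) and Grohe, Lichter, and Neuen (2023) obtained them for structures of high arity using the hardness condensation of Razborov (2016), which represents each of many variables as a parity of a few. Our proof uses the same representation. For graphs, see de Rezende et al. (2025) and Göös et al. (2025). Round bounds constrain WL itself, but not other algorithms of comparable power.

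**Individualization.** Arvind et al. (2016) proved W[P]-hardness of choosing $k$ vertices that make color refinement discrete. Theorem 8 combines a one-way gadget of the kind used there with a set-cover gap in the style of Karthik et al. (2019) and Lin (2019).

## 2 Preliminaries

Graphs are vertex-labeled and have $n$ vertices. A *class* is the set of vertices with a given label. We write $[m]=\{1,\dots,m\}$, and $e_p$ for the $p$th unit vector over $\mathbb F_2$.

**The $k$-WL.** For $k\ge2$, the (folklore) $k$-WL first colors each $\mathbf v\in V(G)^k$ by its *atomic type*, i.e., its labels, equalities, and adjacencies. It then repeatedly appends the multiset of the tuples $(C(\mathbf v[1\to u]),\dots,C(\mathbf v[k\to u]))$ over all $u\in V(G)$. Here $C$ is the current coloring, and $\mathbf v[i\to u]$ replaces the $i$th entry by $u$. Two graphs are *distinguished* if their color histograms differ at some point.

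This happens if and only if Spoiler wins the *bijective game* with $k+1$ pebble pairs (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pair, Duplicator chooses a bijection $f$ between the vertex sets, and Spoiler places the pair on some $(v,f(v))$. He wins once the pebbles fail to define a partial isomorphism.

**The $k$-OSWL.** For each $\mathbf g\in V(G)^k$, color each vertex $v$ by the atomic type of $(v,\mathbf g)$ and run $1$-WL, obtaining stable colors $C(v,\mathbf g)$. These are collected into multisets first over $\mathbf g$ and then over $v$, or in the opposite order (Qian et al., 2022). Our result holds for both orders.

**Tests.** A *test* is an algorithm that receives two $n$-vertex graphs and either distinguishes them or does not. It *lies between* $\mathcal A$ and $\mathcal B$ if it distinguishes every pair that $\mathcal A$ distinguishes, and only pairs that $\mathcal B$ distinguishes. *Advice* is an extra input string that may depend arbitrarily on $n$. A randomized test must meet each of the two requirements with probability at least $2/3$.

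SETH states that for each $\gamma>0$ there is a $j$ such that $j$-SAT on $\nu$ variables has no randomized $O(2^{(1-\gamma)\nu})$-time algorithm.

**Parity graphs.** Let $\Phi$ be a system of linear equations over $\mathbb F_2$, each with one to three distinct variables. Let $\Phi_0$ be the same system with all right-hand sides zero. Following Cai et al. (1992), the graph $G(\Phi)$ has

- two vertices $(y,0),(y,1)$ for each variable $y$, and
- for each equation, one vertex per satisfying assignment $\alpha$ of its variables, adjacent to the vertices $(y,\alpha(y))$.

Each vertex is labeled by its variable or equation. Classes have size at most four, and there are at most $3n$ edges.

Adding an assignment $\lambda$ *shifts* the vertices of a class. This is a bijection from the class in $G(\Phi_0)$ to the class in $G(\Phi)$, provided that, for an equation class, $\lambda$ satisfies that equation of $\Phi$. Shifting several classes by the same $\lambda$ preserves adjacency and non-adjacency.

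## 3 The cost of matching $k$-WL

Our main result is the following.

**Theorem 1.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all $k\ge8$. No test between $k$-WL and $\lfloor n^\delta\rfloor$-WL runs in time $O(n^{(1-\varepsilon)(k-3)/2})$ on a deterministic multitape Turing machine. This holds even with $n^\delta$ bits of advice, and even if the test only has to work on sufficiently large graphs with classes of size at most four.*

Taking $\varepsilon=1/k$ gives the exponent $k/2-2$.

Evaluating a GNN on two graphs and comparing the outputs is a test, with the trained weights as advice. Many GNNs are bounded by a fixed level of the hierarchy (Geerts and Reutter, 2022), including ordered subgraph networks with learned selection features (Qian et al., 2022). Theorem 1 applies to any such bounded network that reaches $k$-WL with at most $n^\delta$ bits of weights. It does not matter which tuples the implementation skips, or whether its intermediate steps are equivariant.

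Some upper bound on the test's power is necessary, because isomorphism of graphs with bounded classes is decidable in polynomial time (Furst et al., 1980). The theorem thus says that any substantially cheaper test must distinguish pairs that defeat even $n^\delta$-WL.

**Corollary 2.** *There is a $\delta>0$ such that no deterministic polynomial-time algorithm, given non-isomorphic graphs, approximates the least $k$ for which $k$-WL distinguishes them within a factor $n^\delta$.*

The same reduction covers algorithms that sample.

**Corollary 3.** *Under SETH, Theorem 1 also holds for randomized tests without advice on a random access machine.*

### 3.1 Sparse translation systems

Here we describe the reduction. All proofs are in Appendix A.

A *translation system* over an $\mathbb F_2$-vector space consists of *names* $q$, *seeds* $(q,a)$, *rules* $(q;q_1,q_2;d)$, and a *query* $(q^*,a^*)$, where $a,d,a^*$ are vectors. It defines the least family of sets $T_q$ such that $a\in T_q$ for each seed and
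$$T_q\supseteq (T_{q_1}\cap T_{q_2})+d$$
for each rule. We allow $q_1=q_2$. The system *accepts* if $a^*\in T_{q^*}$. Its *size* is the number of names, seeds, and rules.

A system over $\mathbb F_2^s$ is *basic* if each $d$ is zero or a unit vector and the system contains *literals* $L_{p,b}$ for $p\in[s]$, $b\in\mathbb F_2$. The literals are generated solely by
$$0\in L_{p,0},\qquad L_{p,b+1}\supseteq L_{p,b}+e_p,\qquad L_{p,b}\supseteq L_{p,b}+e_{p'}\quad(p'\ne p). \tag{1}$$
Hence $L_{p,b}=\{g: g_p=b\}$. Small basic systems can describe long computations.

**Proposition 4.** *For each multitape Turing machine $M$ there is a constant $c_M$ with the following property. Given $\tau$ and a nonempty input $x$ with $|x|\le2^\tau$, one can construct a basic system over $\mathbb F_2^{\tau+c_M}$ of size $|x|\tau^{O(1)}$ that accepts if and only if $M$ accepts $x$ within $2^\tau$ steps.*

Now let $\Sigma=\mathbb F_2^\ell$ and $N=2^\ell$. We will represent the fact $a\in T_q$, for $a\in\Sigma^m$, by a parity of $m$ variables, one for each pair $(i,a_i)$. With many pebbles, Spoiler can add such parities. He might then obtain a false fact as a sum of true ones. The following property prevents this.

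For $W\subseteq\Sigma^m$, let $\partial W\subseteq[m]\times\Sigma$ consist of the pairs $(i,\sigma)$ such that an odd number of $a\in W$ have $a_i=\sigma$. We identify sets with vectors over $\mathbb F_2$, so $\partial$ is linear. A set is *$R$-sparse* if each subset $W$ of size at most $R$ satisfies $|\partial W|\ge|W|$. A system over $\Sigma^m$ is *$R$-sparse* if the following sets are: each $T_q$, the union $T_{q_1}\cup T_{q_2}$ for each rule, and $T_{q^*}\cup\{a^*\}$.

For a map $\mathrm{Enc}\colon\mathbb F_2^s\to\Sigma^m$, let $\mathrm{Enc}_{d,t}(g)$ consist of the first $t$ bits of $\mathrm{Enc}(g+d)$ and the remaining bits of $\mathrm{Enc}(g)$. We call $\mathrm{Enc}$ an *$R$-code* if $\mathrm{Enc}_{d,t}$ is injective and has an $R$-sparse image for all $d\in\{0,e_1,\dots,e_s\}$ and $0\le t\le m\ell$.

The codes we use are nonlinear, whereas a rule can only add a fixed vector. We overcome this by updating codewords one bit at a time and carrying the literals along.

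**Proposition 5.** *Given a basic system $\mathcal S$ over $\mathbb F_2^s$ and a Boolean circuit of size $S$ for an $R$-code, one can construct an $R$-sparse system over $\Sigma^m$ of size $O(|\mathcal S|\,m\ell\,(S+s))$ that accepts if and only if $\mathcal S$ does.*

The last step produces the gap between the two dimensions.

**Proposition 6.** *For $m\ge3$ and $K\ge2$ there is an $R=O(m^3K^2)$ with the following property. Given a system $\mathcal S$ over $\Sigma^m$, one can construct $\Phi$ with $N(m+K+|\mathcal S|)^{O(1)}$ variables and equations such that*

1. *if $\mathcal S$ accepts, then $(m+1)$-WL distinguishes $G(\Phi_0)$ and $G(\Phi)$;*
2. *if $\mathcal S$ is $R$-sparse and does not accept, then $K$-WL does not distinguish them.*

Suitable codes exist with $2^s$ close to $N^{(m-2)/2}$. Graphs with about $N$ vertices therefore encode about $N^{(m-2)/2}$ computation steps, and Theorem 1 follows by diagonalization.

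### 3.2 A stronger and faster test

On graphs with bounded classes, the factor $1/2$ in the exponent can be attained.

**Theorem 7.** *Fix $k\ge2$ and $\kappa\ge1$. On graphs with classes of size at most $\kappa$, some test between $k$-WL and $2k\kappa$-WL runs in time $O(n^{\lceil k/2\rceil+1}\log^2n)$ on a deterministic random access machine.*

The test adds one inference rule to those of $k$-WL. This rule lets it store a relation on $k$-tuples as a partition of half-tuples; see Appendix B. Under SETH, Corollary 3 and Theorem 7 place the optimal exponent for $\kappa=4$, with any fixed upper level $K\ge8k$, between $(k-3)/2$ and $(k+3)/2$.

## 4 The cost of matching $k$-OSWL

On graphs with $O(n)$ edges, $k$-OSWL takes time $O(n^{k+1}\log n)$: run fast color refinement (Cardon and Crochemore, 1982) on the disjoint union of all marked copies. Allowing more marks, however they are selected, does not improve the exponent.

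**Theorem 8.** *Assume SETH, and fix $K\ge k\ge1$ and $\varepsilon>0$. No randomized test between $k$-OSWL and $K$-OSWL runs in time $O(n^{k+1-\varepsilon})$, even on graphs with at most $3n$ edges and classes of size at most four.*

The proof is in Appendix C. Since $k$-OSWL equivalence is decidable in polynomial space with $k$ in the input, an unconditional version would separate P from PSPACE.

On these graphs, Theorem 7 gives a test at least as strong as $(k+1)$-WL, and hence as $k$-OSWL, with exponent $\lceil (k+1)/2\rceil+1$. For $k\ge3$, it is therefore faster than every test between $k$-OSWL and $K$-OSWL, assuming SETH.

## 5 Conclusion

Selecting tuples cannot remove the exponential dependence on $k$ from an architecture that matches $k$-WL and stays inside the WL hierarchy. On graphs with bounded classes, the freedom to use higher levels gives the exponent $k/2+O(1)$ and no better. These are worst-case statements, so they are compatible with the success of learned selection on particular datasets. Two questions remain open: whether the exponent $k/2$ is attainable on all graphs, and what a test between $k$-OSWL and $K$-WL must cost.

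## A Matching $k$-WL: Omitted proofs

### A.1 From machines to translation systems

**Proof of Proposition 4.** We combine alternation (Chandra et al., 1981) with the recursive simulation of Pippenger and Fischer (1979).

An *alternating program* has $s$ bits of memory, initially zero, and a list of lines. A line flips a fixed bit, branches on a fixed bit, branches existentially or universally to two lines, accepts, or rejects. Let $T_q$ be the set of memory contents from which line $q$ accepts. These sets are the least solution of a basic system:

- A flip gives $T_q\supseteq T_{q'}+e_p$.
- A branch on bit $p$ gives $T_q\supseteq T_{q_b}\cap L_{p,b}$ for $b=0,1$.
- Existential and universal branches give unions and intersections.
- An accepting line gives $T_q\supseteq L_{1,b}$ for $b=0,1$.

It remains to simulate $M$ by a program with $s=\tau+O(1)$.

Let $M$ idle after halting. The *content* of a cell is its symbol, together with the state if the head is on it. Fix a tape and a dyadic time interval $I\subseteq[0,2^\tau]$ of length $2^j$. For $|o|\le2^j$, consider the cell at offset $o$ from the head's position at the start of $I$. Let $\mathrm{In}(I,o)$, $\mathrm{Mid}(I,o)$, and $\mathrm{Out}(I,o)$ be its contents at the start, middle, and end of $I$.

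For $j\ge1$, let $I_0,I_1$ be the halves of $I$, and let $D$ be the head's displacement during $I_0$. Then
$$\mathrm{In}(I_0,o)=\mathrm{In}(I,o),\qquad \mathrm{In}(I_1,o)=\mathrm{Mid}(I,o+D),$$
$$\mathrm{Mid}(I,o)=\begin{cases}\mathrm{Out}(I_0,o)&\text{if }|o|\le2^{j-1},\\ \mathrm{In}(I,o)&\text{otherwise,}\end{cases}$$
$$\mathrm{Out}(I,o)=\begin{cases}\mathrm{Out}(I_1,o-D)&\text{if }|o-D|\le2^{j-1},\\ \mathrm{Mid}(I,o)&\text{otherwise.}\end{cases}$$
Moreover, $D$ is the unique offset at which $\mathrm{Out}(I_0,\cdot)$ contains the head. For $j=0$, the values of $\mathrm{Out}$ are determined by the constantly many values of $\mathrm{In}$ on all tapes. For $I=[0,2^\tau]$, the values of $\mathrm{In}$ are given by $x$. The recursion is well founded in the order $\mathrm{In}(I)$, everything within $I_0$, $\mathrm{Mid}(I)$, everything within $I_1$, $\mathrm{Out}(I)$.

The program verifies a claimed value by following this recursion. Its memory holds the index of $I$ in $\tau-j$ bits and $o$, in two's complement, in the remaining $j+O(1)$ bits. Passing to a half or to the parent moves the boundary between these fields by one bit. The line number records $j$, the tape, the claim, a bit position, and a carry.

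The program adds or subtracts $D$ in place, one bit at a time. It guesses each bit of $D$ and checks the guess in a separate universal branch. That branch overwrites the offset with a guessed $o'$, checks its range and the relevant bit, and verifies that $\mathrm{Out}(I_0,o')$ contains the head. If the range test for $o-D$ fails, the program adds $D$ back. For $j=0$, it guesses and universally verifies the required values of $\mathrm{In}$. It looks up $x$ by a decision tree on $o$ with $O(|x|\tau)$ lines.

By induction, exactly the true claims are accepted. The program starts by guessing $o$ and verifying that $\mathrm{Out}([0,2^\tau],o)$ contains the accepting state. It has $|x|\tau^{O(1)}$ lines. ∎

### A.2 Making a system sparse

**Proof of Proposition 5.** For each name $q$ introduce a set $\widehat T_q$, intended to equal $\mathrm{Enc}(T_q)$. Apply $\mathrm{Enc}$ to the seeds and the query. Replace each rule $(q;q_1,q_2;d)$, including those in (1), by the following rules on fresh names.

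Introduce $X^t$ and $L^t_{p,b}$ for $0\le t\le m\ell$, with
$$X^0\supseteq\widehat T_{q_1}\cap\widehat T_{q_2},\qquad L^0_{p,b}\supseteq\widehat L_{p,b},\qquad \widehat T_q\supseteq X^{m\ell}.$$
For each $t<m\ell$ and $b\in\mathbb F_2$, take a circuit that tests whether bit $t+1$ of $\mathrm{Enc}(g)+\mathrm{Enc}(g+d)$ equals $b$. By De Morgan's laws, we may take it to be a monotone circuit of size $O(S+s)$ in the literals "$g_p=b'$". Use the sets $L^t_{p,b'}$ as its inputs, and turn its gates into unions and intersections. Call the output $B^t_b$. For $Y=X$ and for each $Y=L_{p,b'}$, add the rule
$$Y^{t+1}\supseteq (Y^t\cap B^t_b)+b\,e_{t+1}.$$
The total size is as claimed.

*No unintended elements are derived.* Interpret $X^t$ as $\mathrm{Enc}_{d,t}(T_{q_1}\cap T_{q_2})$. Interpret each literal or gate at stage $t$ as the image under $\mathrm{Enc}_{d,t}$ of the set of $g$ on which it is true. Injective maps preserve intersections, and $\mathrm{Enc}_{d,m\ell}(g)=\mathrm{Enc}(g+d)$. Hence this interpretation satisfies all rules and contains the least solution.

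In particular, each set lies in the image of a single $\mathrm{Enc}_{d,t}$, and the two premises of a rule lie in the same image. The queried set and the query point both lie in the image of $\mathrm{Enc}$. The new system is therefore $R$-sparse.

*All intended elements are derived.* Call $g$ *ready* if $\mathrm{Enc}(g)\in\widehat L_{p,g_p}$ for all $p$. If $g$ is ready, induction on $t$ shows that $\mathrm{Enc}_{d,t}(g)$ lies in every stage-$t$ literal and gate that is true on $g$. Thus, for ready $g$,
$$\mathrm{Enc}(g)\in\widehat T_{q_1}\cap\widehat T_{q_2}\quad\Longrightarrow\quad\mathrm{Enc}(g+d)\in\widehat T_q .$$
The vector $0$ is ready. Applying this implication to the rules (1) shows that if $g$ is ready, then so is each $g+e_p$. Hence every $g$ is ready, and $\widehat T_q=\mathrm{Enc}(T_q)$ for all $q$. ∎

**Lemma 9.** *Let $m\ge3$, $s\ge\ell$, and $2\le R\le N$. Put $\mu=2^{s+m}(R/N)^{(m-2)/2}$ and assume $\mu\le1/2$. One can sample a circuit of size $mRs^{O(1)}$ that computes an $R$-code with probability at least $1-2(s+1)(m\ell+1)\mu$.*

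*Proof.* Choose $m$ independent random polynomials of degree less than $R$ over $\mathbb F_{2^s}$, and truncate their values to $\ell$ bits. This gives $R$-wise independent functions $h_i\colon\mathbb F_2^s\to\Sigma$. Let $\mathrm{Enc}=(h_1,\dots,h_m)$.

Fix $d$, $t$, and a set of $w\le R$ arguments. Choose $m-1$ coordinates of $\mathrm{Enc}_{d,t}$ that have the form $h_i(g)$ or $h_i(g+d)$. Their $(m-1)w$ values are independent and uniform. Reveal them one at a time. Each repeats an earlier value of its coordinate with conditional probability at most $R/N$. Thus, except with probability at most $2^{mw}(R/N)^{(m-2)w/2}$, there are at most $(m-2)w/2$ repeats.

In that case, at least $(m-1)w-(m-2)w=w$ values occur exactly once in their coordinate. This gives sparsity and, for $w=2$, injectivity. A union bound over $d$, $t$, and all sets bounds the failure probability by $(s+1)(m\ell+1)\sum_{w\ge1}\mu^w$. ∎

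### A.3 From sparse systems to graphs

We now prove Proposition 6. Put
$$z=3(K+1),\qquad r=(m+1)z,\qquad w=m(z+r+1),\qquad R=2w(6r+1).$$

**Construction of $\Phi$.** Let $\Delta$ be the least prime exceeding both $2|\mathcal S|$ and $5(2r+z)+1$. The points of $\mathbb F_\Delta^2$ are called *indices*. A *type* is a pair $\theta=(\rho,c)$ of a rule and an index.

To each type $\theta$ and each $j\in\{1,2\}$, assign a different polynomial of degree at most two over $\mathbb F_\Delta$. There are enough, since $2|\mathcal S|\Delta^2\le\Delta^3$. Let the *curve* $\Gamma(\theta,j)$ be the graph of this polynomial. Each curve has $\Delta$ points, and distinct curves share at most two, as in the designs of Nisan and Wigderson (1994).

The *base variables* are $x_{q,c,i,\sigma}$, for a name $q$, an index $c$, and $(i,\sigma)\in[m]\times\Sigma$. Those with given $q$ and $c$ form the *slice* $(q,c)$. We view the restriction of a linear form to a slice as a subset of $[m]\times\Sigma$.

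There are three kinds of *long equations*. For each type $\theta=(\rho,c)$ with $\rho=(q;q_1,q_2;d)$, and each $(i,\sigma)$, there is a *rule equation*
$$\sum_{j=1}^2\ \sum_{c'\in\Gamma(\theta,j)}x_{q_j,c',i,\sigma}\;+\;x_{q,c,i,\sigma+d_i}=0. \tag{2}$$
For each seed $(q,a)$ and each index $c$ there is a *seed equation*, and for one fixed index $c^*$ there is the *query equation*:
$$\sum_{i=1}^m x_{q,c,i,a_i}=0,\qquad\qquad u^*:=\sum_{i=1}^m x_{q^*,c^*,i,a^*_i}=1. \tag{3}$$

To obtain $\Phi$, replace each long equation $y_1+\dots+y_t=b$ by a *chain* with fresh variables:
$$p_0=0,\qquad p_j+p_{j-1}+y_j=0\quad(j\in[t]),\qquad p_t=b.$$
Equations of the same type list their summands in the same order, ending with $x_{q,c,i,\sigma+d_i}$. The size of $\Phi$ is as claimed.

**Proof of Proposition 6(1).** Spoiler has $m+2$ pebble pairs. Duplicator must respect classes, so each pair has a *difference*. On a variable this is a bit, and on an equation it is an assignment satisfying that equation of $\Phi$. If a variable and an equation containing it are both pebbled, their differences must agree, or Spoiler wins.

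Suppose the $m$ summands of an equation in (3) are pebbled. Spoiler can walk along its chain with his two spare pairs. He wins unless the $m$ differences sum to the right-hand side.

He first pebbles the summands of $u^*$. From then on, he maintains pebbles on the variables $x_{q,c,i,a_i}$, $i\in[m]$, for some $q$, $c$, and $a\in T_q$, with odd total difference. If $(q,a)$ is a seed, he wins as just described. Otherwise, some rule $\rho=(q;q_1,q_2;d)$ derives $a$ from an earlier element $a+d\in T_{q_1}\cap T_{q_2}$.

Consider the $m$ chains of type $(\rho,c)$ for the pairs $(i,a_i+d_i)$. Spoiler's pebbles are on their last summands, and he traverses these chains backwards in parallel. Using one spare pair, he moves each pebble from its variable to the next short equation. These equations are homogeneous, so at some other variable position the $m$ differences again have odd sum. He moves the pebbles to that position.

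If the position is $p_0$ or $p_t$, the unary equations give him a win. Otherwise, he eventually reaches the variables $x_{q_j,c',i,a_i+d_i}$ for some $j$ and $c'$. This restores the invariant at an earlier stage of the derivation, so he wins by induction. ∎

For Duplicator, we show that no short argument gives an inconsistent parity. The approach follows width lower bounds via expansion (Ben-Sasson and Wigderson, 2001).

Identify each chain variable $p_j$ with the linear form $y_1+\dots+y_j$ in the base variables, and each rule equation with its left-hand side. For a set $Z$ of variables of $\Phi$, let $\langle Z\rangle$ be the span of their forms. Each variable, each rule equation, and $u^*$ has at most $m$ terms in any slice.

For $b\in\mathbb F_2$, a *$b$-certificate of size $t$* for a form $u$ is a decomposition
$$u=b\,u^*+\sum_{f\in F}f+A. \tag{4}$$
Here $F$ is a set of at most $tr$ rule equations, and the restriction of $A$ to each slice $(q,c)$ equals $\partial W$ for some $W\subseteq T_q$ with $|W|\le tw$.

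**Lemma 10.** *Let $\mathcal S$ be $R$-sparse, $|Z|\le z$, and $u\in\langle Z\rangle$. If $u$ has a $b$-certificate of size $2$, then it has one of size $1$ with $|F|\le(m+1)|Z|$.*

*Proof.* Call a type *active* if $F$ contains an equation of that type or $Z$ contains a variable $p_j$ from a chain of that type. There are at most $2r+z$ active types.

Fix a type $\theta=(\rho,c)$ occurring in $F$, with $\rho=(q;q_1,q_2;d)$. Let $F_\theta\subseteq[m]\times\Sigma$ index its equations in $F$. Let $Z_\theta\subseteq[m]\times\Sigma$ index its chains that have some $p_j$ in $Z$.

For $j=1,2$, choose $c_j\in\Gamma(\theta,j)$ avoiding

- all other curves of active types,
- the indices of the active types and the index $c^*$, and
- the indices of the base variables and seed-chain variables in $Z$.

At most $4(2r+z)+(2r+z+1)<\Delta$ points are excluded, so such a choice exists. Restricting (4) to the slice $(q_j,c_j)$ gives
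$$F_\theta=\partial W_j+Y_j,\qquad W_j\subseteq T_{q_j},\quad |W_j|\le2w,\quad Y_j\subseteq Z_\theta.$$
Hence $\partial(W_1\triangle W_2)=Y_1+Y_2$. Since $T_{q_1}\cup T_{q_2}$ is $R$-sparse, $|W_1\triangle W_2|\le|Z_\theta|$. With $W_\theta=W_1\cap W_2$, we obtain
$$|F_\theta+\partial W_\theta|=|\partial(W_1\setminus W_2)+Y_1|\le(m+1)|Z_\theta|.$$

Now sum the equations of type $\theta$ indexed by $\partial W_\theta$. By (2), the sum contributes $\partial W_\theta$ to each slice $(q_j,c')$ with $c'\in\Gamma(\theta,j)$, and $\partial(W_\theta+d)$ to the slice $(q,c)$. We have $W_\theta\subseteq T_{q_j}$ and $W_\theta+d\subseteq T_q$. Add this sum to both $\sum_{f\in F} f$ and $A$, which preserves (4). Do so for all types in $F$ simultaneously.

The new $F$ has at most $(m+1)|Z|\le r$ elements. Each slice $(q,c)$ of the new $A$ equals $\partial W$ for some $W\subseteq T_q$ with $|W|\le2w+2r\cdot3\cdot2w=R$. Sparsity and (4) now give
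$$|W|\le|\partial W|\le m(z+r+1)=w. \qquad\qquad ∎$$

**Proof of Proposition 6(2).** The zero form has no $1$-certificate of size $1$. Otherwise, Lemma 10 with $Z=\emptyset$ gives one with $F=\emptyset$. Then $\partial\{a^*\}=\partial W$ for some $W\subseteq T_{q^*}$ with $|W|\le w$. Sparsity of $T_{q^*}\cup\{a^*\}$ forces $W=\{a^*\}$, although $\mathcal S$ does not accept.

For $|Z|\le z$, consider the pairs $(u,b)$ such that $u\in\langle Z\rangle$ has a $b$-certificate of size $1$. By Lemma 10, they form a subspace, and it does not contain $(0,1)$. They are therefore the graph of a linear functional $\lambda_Z$ on a subspace of $\langle Z\rangle$. Call a linear functional on $\langle Z\rangle$ *admissible* if it extends $\lambda_Z$.

Restrictions of admissible functionals are admissible. Conversely, let $Z\subseteq Z'$ with $|Z'|\le z$, and let $\lambda$ be admissible on $\langle Z\rangle$. The definition of a certificate does not mention $Z$, so $\lambda$ and $\lambda_{Z'}$ agree on their common domain. Hence $\lambda$ extends to an admissible functional on $\langle Z'\rangle$.

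An admissible functional satisfies every equation of $\Phi$ whose variables lie in $Z$. For the last equation of a chain, this holds because each long equation has an evident certificate of size $1$. For all other equations, it holds by linearity.

Duplicator maintains an admissible functional for the variables of the pebbled classes, such that each pebble pair is related by its shift. After Spoiler lifts a pair, she restricts the functional to the remaining classes. Separately for each class, she then extends it to that class's variables and shifts the class accordingly. These shifts together form her bijection. At most $3(K+1)=z$ variables are involved at any time, so she wins with $K+1$ pebble pairs. ∎

### A.4 Diagonalization

**Proof of Theorem 1.** We may assume that $\varepsilon\le1/10$ is rational. Put $m=k-1$ and $\beta=(k-3)/2=(m-2)/2\ge5/2$. Let $\eta\le\varepsilon/16$ be a small positive rational depending only on $\varepsilon$. Below, $O(\eta)$ hides absolute constants, and $\ell$ is sufficiently large.

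*The reduction.* Fix a machine $M$, and set
$$N=2^\ell,\qquad K=\lceil N^\eta\rceil,\qquad \tau=\lfloor(1-\varepsilon/4)\beta\ell\rfloor,\qquad s=\tau+c_M.$$
The parameter $R$ of Proposition 6 is $O(N^{2\eta})$. In Lemma 9 we thus have $\mu=O(N^{-\varepsilon\beta/8})$. So $R$-codes exist, with circuits of description length $N^{2\eta}\ell^{O(1)}$.

Given such a circuit and an input $x$ with $|x|\le N^{3\eta}$, Propositions 4–6 produce two graphs. We pad both with isolated, uniquely labeled vertices to a size $n=N^{1+O(\eta)}\le N^2$ depending only on $\ell$. If $M$ accepts $x$ within $2^\tau$ steps, $k$-WL distinguishes the graphs. Otherwise, $K$-WL does not.

The systems are constructed in time $N^{O(\eta)}$, and each label or adjacency can be computed from the vertex names in time $N^{O(\eta)}$. Writing down the graphs therefore takes time $N^{2+O(\eta)}$.

Let $\delta=\eta/2$, so that $n^\delta\le K$. Suppose a test as in the theorem exists. Given the circuit and the advice, we can then decide whether $M$ accepts $x$ within $2^\tau$ steps in time
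$$N^{2+O(\eta)}+N^{(1+O(\eta))(1-\varepsilon)\beta}\le N^{(1-\varepsilon/2)\beta}, \tag{5}$$
provided $\eta$ is small enough.

*The contradiction.* Let $M$ be the machine that, on an input $x$ beginning with the description of a machine $B$, simulates $B$ on $x$ and reverses its answer. For fixed $B$, it simulates $t\ge|x|$ steps in time $O(t\log t)$ (Hennie and Stearns, 1966).

Let $B$ be the following machine. It parses its input $x$ as a machine description, a number $\ell$, a circuit, and an advice string. It performs the reduction for $M$ and $x$ using that circuit, runs the test with that advice, and accepts if the test distinguishes the graphs.

Now let $x$ consist of the description of $B$, a large $\ell$, a circuit for an $R$-code, and the correct advice for the resulting $n$. Then $|x|\le N^{3\eta}$, so $B$ accepts $x$ if and only if $M$ accepts $x$ within $2^\tau$ steps. By (5), however, $M$ finishes simulating $B$ within $2^\tau$ steps and gives the opposite answer. ∎

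**Proof of Corollary 2.** Let $\delta_0$ be given by Theorem 1 for $\varepsilon=1/10$, and put $\delta=\delta_0/2$. Suppose such an approximation algorithm exists.

Given graphs with classes of size at most four, first decide isomorphism in polynomial time (Furst et al., 1980). Distinguish them if they are non-isomorphic and the estimate is at most $kn^\delta$. For every fixed $k$ and large $n$, this test lies between $k$-WL and $\lfloor n^{\delta_0}\rfloor$-WL. Its exponent does not depend on $k$, which contradicts Theorem 1. ∎

**Proof of Corollary 3.** Let $M$ solve $j$-SAT on $\nu$ variables by exhaustive search, in time $2^\nu\nu^{O(1)}$. Choose $\ell$ so that $2^\tau$ covers this running time and $\tau=\nu+O(\log\nu)$. Sample the circuit using Lemma 9, which succeeds with probability $1-o(1)$.

By (5), the assumed test yields a bounded-error algorithm for $j$-SAT with running time $O(2^{(1-\varepsilon/4)\tau})$. This holds for every $j$ and contradicts SETH. ∎

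## B The faster test: Omitted proofs

**Proof of Theorem 7.** If some class has different sizes in the two graphs, we distinguish them. Otherwise, number the vertices of each class in each graph. Represent a bijection between corresponding classes by an element of $\mathrm{Sym}(\kappa)$ that fixes the unused numbers.

A *constraint* is a coset of a subgroup of $\mathrm{Sym}(\kappa)^k$, or the empty set. There are constantly many constraints. The test derives *facts* $\Lambda(\mathbf c)$, where $\Lambda$ is a constraint and $\mathbf c$ is a $k$-tuple of classes. We also write $\mathbf c=(\mathbf a,\mathbf b)$, with a left half of length $\lceil k/2\rceil$ and a right half of length $\lfloor k/2\rfloor$. The rules are as follows.

1. For all $\mathbf c$ and $i,j\in[k]$, derive the constraint saying that $\pi_i$ and $\pi_j$ jointly define an isomorphism between the subgraphs induced by $c_i\cup c_j$.
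2. From $\Lambda(\mathbf c)$ and $\Lambda'(\mathbf c)$, derive $(\Lambda\cap\Lambda')(\mathbf c)$.
3. For a class $y$, from the facts $\Lambda_i(\mathbf c[i\to y])$ for $i\in[k]$, derive $\Lambda(\mathbf c)$, where $\Lambda=\{\pi:\exists\psi\ \forall i\ \ \pi[i\to\psi]\in\Lambda_i\}$.
4. From $\Lambda(\mathbf a,\mathbf b)$, $\Lambda(\mathbf a',\mathbf b)$, and $\Lambda(\mathbf a',\mathbf b')$, derive $\Lambda(\mathbf a,\mathbf b')$.

These rules produce constraints, because intersections and projections of cosets are cosets or empty. The test distinguishes the graphs if it derives an empty constraint.

*The test is at least as strong as $k$-WL.* Suppose no empty constraint is derived. Let $\Lambda_{\mathbf c}$ be the smallest constraint derived for $\mathbf c$. We claim that every $\pi\in\Lambda_{\mathbf c}$ preserves the $k$-WL colors of all tuples in $c_1\times\dots\times c_k$.

Rule 1 gives this for the initial colors. For each class $y$, Rule 3 provides a bijection $\psi$ with $\pi[i\to\psi]\in\Lambda_{\mathbf c[i\to y]}$ for all $i$. By induction, these bijections match the multisets of the next round. Hence all histograms agree.

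*The test is at most as strong as $2k\kappa$-WL.* Suppose Duplicator wins with $2k\kappa$ pebble pairs. Call a tuple of class bijections *winning* if pebbling those classes completely, according to the bijections, gives a winning position for her. Winning tuples can be restricted, and they can be extended to any further classes up to a total of $2k$.

By induction, every derived fact holds for all winning tuples on its classes. This is immediate for Rules 1–3. For Rule 4, extend a winning tuple $(\alpha,\beta')$ on $(\mathbf a,\mathbf b')$ by $\alpha'$ on $\mathbf a'$ and $\beta$ on $\mathbf b$. Since $\Lambda$ is a coset,
$$(\alpha,\beta')=(\alpha,\beta)(\alpha',\beta)^{-1}(\alpha',\beta')\in\Lambda.$$
Winning tuples exist, so no empty constraint is derived.

*Running time.* We use congruence closure (Downey et al., 1980). By Rule 4, the facts for a given $\Lambda$ form disjoint complete bipartite graphs between left and right halves. We store them as a partition of the halves, whose blocks we merge as facts are derived.

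Rule 1 takes $O(n^{\lceil k/2\rceil+1})$ merge operations. If $i$ and $j$ are on different sides, it gives at most $n^2$ complete bipartite graphs, each on $O(n^{\lceil k/2\rceil-1})$ halves. If they are on the same side, it gives one such graph per constraint.

For each choice of constraints and of $y$ in Rule 3, give every half a *signature*. This is the list of blocks containing it in the $k$ premises, after substituting $y$ wherever position $i$ lies in that half. The rule applies to $(\mathbf a,\mathbf b)$ exactly when their signatures agree. Rule 2 is treated in the same way.

We group halves by signature in search trees. Once a group contains both a left and a right half, we merge its members in the partition for the conclusion, and we do the same for later arrivals. Whenever two blocks merge, we rename the smaller one. There are $O(n^{\lceil k/2\rceil+1})$ signatures. Each changes $O(\log n)$ times, at a cost of $O(\log n)$ per change. ∎

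## C Matching $k$-OSWL: Omitted proofs

**Proof of Theorem 8.** Let $A_1,\dots,A_{k+1}$ be lists of $N$ vectors in $\{0,1\}^D$, where $D=\lceil\log^2N\rceil$. A choice of one vector from each list is *orthogonal* if no coordinate equals one in all of them. Under SETH, deciding whether such a choice exists takes time $N^{k+1-o(1)}$, by the split-and-list reduction of Williams (2005).

*Creating a gap.* Let $K'=3K+1$ and $t=(K')^{k+1}$. Let $U$ consist of all pairs $(J,P)$ with $J\in[D]^t$ and $P\subseteq[k+1]\times\{0,1\}^t$ such that $P$, read as $k+1$ lists, has no orthogonal choice. Then $|U|$ is polylogarithmic in $N$. A vector $a\in A_i$ *covers* $(J,P)$ if $(i,a|_J)\notin P$.

An orthogonal choice covers all of $U$. If there is none, then no $K'$ vectors cover $U$. To see this, let $J$ contain a common nonzero coordinate for each of the at most $t$ choices among these vectors, and let $P$ consist of their restrictions to $J$. We may assume that each element of $U$ is covered by some vector, since otherwise the answer is negative.

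*The graphs.* For each listed vector $a$ and each $u\in U$, the system $\Phi$ has the equations
$$x_a+x'_a=0,\qquad y_u+y'_u=0,\qquad x_a+x'_a+y_u=0\quad\text{if $a$ covers $u$}.$$
For each $b\in A_{k+1}$, list the elements $u_1,u_2,\dots$ that $b$ does not cover. Create two *arms*, each with fresh variables and the equations
$$p_0=0,\qquad p_{2j-1}=p_{2j-2}+y_{u_j},\qquad p_{2j}=p_{2j-1}+y'_{u_j}.$$
A *junction* equation requires the last variables of the two arms to sum to one. The graphs $G(\Phi_0)$ and $G(\Phi)$ have $N^{1+o(1)}$ vertices and can be built in that time.

*If an orthogonal choice $(a_1,\dots,a_k,b)$ exists.* Mark the vertices $(x_{a_i},0)$ in $G(\Phi_0)$. Suppose the all-zero vertex of $b$'s junction has the same stable color as some vertex of $G(\Phi)$, under some marking.

Call a variable $y$ *flipped* if $(y,0)$ in the first graph has the color of $(y,1)$ in the second. Vertices with equal stable colors have equally colored neighbors, so one junction variable is flipped. For the same reason, every homogeneous equation containing a flipped variable contains a second one.

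Following the arm backwards, we find a flipped $y_u$ with $u$ not covered by $b$. Some $a_i$ covers $u$. The all-zero vertex of $x_{a_i}+x'_{a_i}+y_u=0$ then has the color of a solution with $x_{a_i}\ne x'_{a_i}$. Using $x_{a_i}+x'_{a_i}=0$, we find that the marked vertex $(x_{a_i},0)$ has the color of both vertices of its class in $G(\Phi)$. But only one of them can carry its mark. So the supposed color does not occur in $G(\Phi)$, and $k$-OSWL distinguishes the graphs.

*If no orthogonal choice exists.* Fix a vertex $v$ and a $K$-tuple of classes to be marked. For each of the at most $3K$ variables of these classes, select at most one vector:

- for $x_a$ or $x'_a$, select $a$;
- for $y_u$, $y'_u$, or $p_{2j-1}$ with $u_j=u$, select a vector covering $u$.

Call $u$ *free* if no selected vector covers it. Call the following variables *hidden*: $x_a$ and $x'_a$ for unselected $a$, the variables $y_u$ and $y'_u$ for free $u$, and $p_{2j-1}$ for free $u_j$. No marked class involves a hidden variable, and no equation contains exactly one.

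By the gap, each $b\in A_{k+1}$ has a free $u_j$. Take $b$'s first arm, unless $v$ belongs to it, in which case take the second. Shift $p_{2j}$ and all later variables of that arm by one. Doing this for every $b$ gives an isomorphism from $G(\Phi)$ to a graph $G(\Phi')$. Every equation of $\Phi'$ with right-hand side one contains two hidden variables.

Partition both $G(\Phi_0)$ and $G(\Phi')$ by class and by the values of the non-hidden variables. These partitions are equitable, with identical cell sizes and numbers of neighbors between cells. Indeed, consider an equation with $h\ge2$ hidden variables. Whatever its right-hand side, each of its cells has $2^{h-1}$ vertices, split equally on each hidden variable. Equations without hidden variables are identical in the two systems.

Marked vertices are singleton cells. Hence, for every marking in the chosen classes, $v$ receives the same stable color in $G(\Phi_0)$ and $G(\Phi')$.

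Finally, transfer this back to $G(\Phi)$. The image of $v$ does not depend on the marked classes: it is $v$ itself, except in a junction, where it is shifted on the first arm's variable. We thus have a bijection on vertices and, for each vertex, a bijection on marked tuples that together preserve $C(v,\mathbf g)$. So $K$-OSWL does not distinguish the graphs, in either order of aggregation. ∎
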